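# Optimal Fee Smoothing When L2s Move the L1 Price: A Gain-Margin Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Layer 2 (L2) can recover its Layer 1 (L1) posting costs by steering a vault balance toward a target. Pavloff and Oshitani found the rule that best trades tracking error against fee movement when those costs are exogenous. However, the L1 data price is itself set by a controller, which reacts to L2 demand. We ask what remains of the trade-off if the fee rule must not destabilize that price. We study linear time-invariant rules in the market linearized at equilibrium, and we measure performance in the exogenous benchmark.

If all L2s adopt the benchmark-optimal rule, the market is unstable once its loop gain exceeds the fraction of the previous fee that the rule forgets. For every $G>0$ and every weighting of the two metrics, we find the unique best rule whose common adoption creates no exponentially growing mode at any gain up to $G$. As fee movement $Y$ tends to zero, the least tracking error then grows like $Y^{-2/5}$ instead of $Y^{-1/3}$, and we determine the constant. If the rule must also coexist with proportional rules at every total gain up to a fixed $G\le1$, the optimal order is $Y^{-3/7}$. Both orders improve on the $Y^{-1/2}$ of proportional feedback.

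## 1 Introduction

Under Ethereum's Pectra parameters, ten blocks that use 10% more blob space than the target raise the blob base fee by about 17% [2]. Rollups are the main buyers of that space. When blobs are scarce, the fees that rollups charge today therefore help determine the costs they pay next.

Pavloff and Oshitani [1] describe an L2's finances as a *vault*, filled by user fees and drained by posting costs. They measure a fee rule by its mean squared vault error $X$ and its mean squared fee change $Y$. With exogenous white-noise costs, the optimum is a linear-quadratic regulator (LQR) that carries part of the previous fee forward. This *fee memory* gives $X\asymp Y^{-1/3}$ as $Y\to0$, whereas proportional (P) feedback gives $X\asymp Y^{-1/2}$.

Suppose that every L2 follows this advice, and that the L1 price starts slightly too high. Vaults drain, fees rise, and demand falls below the L1 target. The L1 price comes down. By the time it reaches equilibrium, fee memory is still holding fees up, so the price keeps falling. The cycle then repeats in the other direction, possibly with a larger amplitude.

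The strength of this loop is one number, the *loop gain* $g$. It is the L1 adjustment speed times the elasticity of demand with respect to a fully passed-through L1 price. An L2 neither knows nor controls it. We therefore require stability for all $g$ up to a bound $G$, and we keep the metrics of [1]. For linear time-invariant rules in the linearized market, we answer three questions.

- **Can everyone adopt the benchmark-optimal rule?** Only if the loop is weak. A rule that retains a fraction $m$ of the previous fee has stability threshold exactly $g=1-m$ (Section 4.1).
- **What is the best rule that everyone can adopt?** We give it explicitly, up to three scalar equations. Every such rule satisfies $Y(X+\frac12)^{5/2}\ge c_*\sqrt G$, and $c_*\approx0.170$ is best possible. Thus any $G>0$, however small, changes the exponent from $1/3$ to $2/5$ (Sections 4.3 and 4.4).
- **What if other L2s use proportional rules?** For fixed $G\le1$, tolerating every such neighbor changes the exponent to $3/7$. Rules attaining it can be mixed freely with one another and with P rules (Section 4.5).

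Sections 2 and 3 give the background and the model, and Section 4 states the results. Section 5 evaluates them at the settings of [1], and Section 6 discusses their scope. The longer proofs are in the appendices.

## 2 Related Work

**Fee Market Dynamics.** Leonardos et al. [3] study the stability of EIP-1559, and Crapis et al. [4] derive L1 price updates by optimal control. Zhou et al. [5] show that delayed cross-chain demand can destabilize several coupled EIP-1559 controllers. Brini [6] simulates learning rollups in the blob market, and Ghasemlu [7] studies the elasticity of that market. Our loop instead runs through an L2's cost-recovery rule. We take the vault, the metrics and the LQR from [1], which leaves price-responsive demand open.

**Quadratic Control and Gain Margins.** Doyle [8] showed that quadratic optimality need not provide any gain margin. Tannenbaum [9] and Khargonekar and Tannenbaum [10] found the largest achievable margin by conformally mapping a slit plane. Rantzer and Megretski [11] gave a convex parameterization of robustly stabilizing controllers for rank-one uncertainty. These results describe which margins are feasible. To optimize a quadratic cost as well, one usually imposes a stronger condition, such as an $H_\infty$ bound [12, 13, 14].

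We keep the exact margin constraint. The square-root substitution that makes it convex is the conformal-mapping idea of [9, 10]. Our observation is that the vault objective remains convex after this substitution. We know of no earlier solution of the resulting problem, and no earlier derivation of the exponents $2/5$ and $3/7$ for it.

**Classical Tools.** Recovering a transfer function from its imaginary part or its phase goes back to Bode [15]. Our single-crossing test is a Nyquist condition in the form used by Penrose [16]. The low-frequency shape in Theorem 5 is Pinsker's filter [17]. The stability argument for mixed markets uses Rogosinski's typically real functions [18], in the spirit of passivity methods for congestion control [19].

## 3 System Model

### 3.1 Vault and Price Dynamics

**The market.** In posting interval $\tau$, L2 number $i$ charges $F_{i,\tau}$ per data unit and sells $\Lambda_i(F_{i,\tau})$ units. The demand $\Lambda_i$ is positive, smooth and nonincreasing. Each unit costs the L2 the L1 data price $p_\tau$ plus an exogenous amount $c_i$. The L1 applies an exponential update, as in EIP-4844, with speed $d>0$ and volume target $\Lambda^*$:

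$$
V_{i,\tau+1}=V_{i,\tau}+(F_{i,\tau}-p_\tau-c_i)\Lambda_i(F_{i,\tau}),\qquad
p_{\tau+1}=p_\tau\exp\Big(d\,\frac{\sum_i\Lambda_i(F_{i,\tau})-\Lambda^*}{\Lambda^*}\Big).
$$

**Equilibrium coordinates.** Consider an equilibrium with $p^*>0$, fees $F_i^*=p^*+c_i$, total volume $\Lambda^*$, and vaults at their targets $V_i^*$. Put $w=p-p^*$, $u_i=F_i-F_i^*$ and $\epsilon_i=(V_i^*-V_i)/\Lambda_i(F_i^*)$. To first order,

$$
\epsilon_{i,\tau+1}=\epsilon_{i,\tau}-u_{i,\tau}+w_\tau,\qquad
w_{\tau+1}=w_\tau-\sum_i g_iu_{i,\tau},\tag{1}
$$

where $g_i=-d\,p^*\Lambda_i'(F_i^*)/\Lambda^*\ge0$. The total loop gain is $g=\sum_i g_i$. All our results concern (1).

Its first equation is the controlled integrator of [1], up to a choice of units. Elasticity does not enter that equation, because the profit per unit is zero at equilibrium.

### 3.2 Fee Rules and Performance Metrics

We identify a linear time-invariant rule with its response to a cost shock. A *rule* is a real sequence $(e_j)_{j\ge1}$ with $e_1=1$ and $\sum|e_j|<\infty$. Here $e_j$ is the vault error $j$ intervals after an isolated unit shock. Summability says that bounded costs produce bounded errors. The fee response is $h_j=e_j-e_{j+1}$ for $j\ge1$, and $h_0=0$. The rule has *finite memory* if only finitely many $e_j$ are nonzero.

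Write
$$
E(z)=\sum_j e_jz^j,\qquad H(z)=\sum_j h_jz^j,\qquad L(z)=\frac{zH(z)}{1-z}=\frac z{1-z}-E(z).
$$
Then $H(1)=1$ and $L=O(z^2)$ at the origin. Every rule can be run as vault feedback, through
$$\sum_{j\ge1} e_ju_{\tau+1-j}=\sum_{j\ge1} h_j\epsilon_{\tau+1-j}.$$
In generating functions this gives $\epsilon=E\,(w+\epsilon_0/z)$ and $u=H\,(w+\epsilon_0/z)$. In particular, an initial offset is removed.

The *benchmark* keeps only the first equation of (1) and takes $w$ to be white noise of unit variance. The long-run tracking error and fee movement are then

$$
X=\sum_{j\ge1} e_j^2,\qquad Y=\sum_{j\ge1}(h_j-h_{j-1})^2.\tag{2}
$$

These are the normalized coordinates of [1]. The objective is $J=\rho X+Y$, with $\rho>0$.

The *leaky rule* $u_\tau=mu_{\tau-1}+k\epsilon_\tau$, for $0\le m<1$ and $0<k\le1$, has
$$H=kz/\Delta,\qquad \Delta=(1-z)(1-mz)+kz.$$
The polynomial $\Delta$ has no zero in $|z|\le1$. The *P rule* with gain $\kappa\in(0,1]$ is the case $m=0$, $k=\kappa$. By the main theorem of [1], $J$ is minimized by the *LQR*, which is the leaky rule with
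$$k=\frac{(1-m)^2}{1+m},\qquad k^2=\rho m.$$

### 3.3 Stability Requirements

After a price perturbation $w_0$, the price in (1) has generating function $w_0/\chi(z)$, where

$$
\chi(z)=1-z+z\sum_i g_iH_i(z)=(1-z)\Big(1+\sum_i g_iL_i(z)\Big).\tag{3}
$$

A zero of $\chi$ in $|z|<1$ is an exponentially growing mode. We call the market *weakly stable* if there is no such zero. We call it *stable* if there is no zero in $|z|\le1$; perturbations then die out, by Wiener's lemma.

**Definition (Margin and compatibility).** Let $G>0$.

- A rule has *margin* $G$ if the market in which all L2s use it is weakly stable for every $g\in(0,G]$. The margin is *strict* if all these markets are stable.
- A rule is *$G$-compatible* if every market consisting of this rule with gain $g_0\ge0$ and any P rule with gain $g_1\ge0$ is weakly stable whenever $g_0+g_1\le G$.

Margin $G$ means exactly that $1+GL$ omits the ray $(-\infty,0]$ in the open unit disc. The complement of this ray is not convex, which is the main obstacle to optimization.

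## 4 Stability and Optimality

### 4.1 Fee Memory and Market Stability

**Proposition 1 (Stability threshold of a leaky rule).** *If all L2s use the same leaky rule, the market is stable for $0<g<1-m$. It is weakly stable but not stable at $g=1-m$, and it has an exponentially growing mode for $g>1-m$.*

*Proof.* We have $\chi\Delta=z^3\Pi(1/z)$, where
$$
\Pi(\lambda)=(\lambda-1)^2(\lambda-m)+k\lambda(\lambda-1+g)=\lambda^3+a_2\lambda^2+a_1\lambda+a_0 .
$$
Here $\Pi(1)>0>\Pi(-1)$ and $|a_0|=m<1$. Under these conditions, Jury's test [20] says that all roots $\lambda_i$ lie in the open unit disc exactly when the following quantity is positive:
$$
\prod_{i<j}(1-\lambda_i\lambda_j)=1-a_0^2-a_1+a_0a_2=k(1-m-g).
$$
The product is nonnegative whenever all roots lie in the closed disc, so $g>1-m$ forces a root outside it. The case $g=1-m$ follows by continuity of the roots. ∎

The threshold does not involve $k$, so a gentler correction does not repair the instability. Every P rule has threshold $1$.

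**The Arbitrum-style rule.** In [1], Arbitrum's rule is a proportional-integral controller with $\kappa_p\approx0.1118$ and $\kappa_i\approx0.01258\,\kappa_p$. Its cubic is
$$(\lambda-1)^3+(\lambda-1+g)\big((\kappa_p+\kappa_i)\lambda-\kappa_p\big).$$
For $0<g<1$, the same test gives stability exactly when $\kappa_p(1-g)(\kappa_i+g\kappa_p)>g\kappa_i$. The threshold is about $0.89$.

### 4.2 The Profile of a Rule

For $z=e^{i\omega}$ with $0<\omega<\pi$, use $x=|1-z|^2\in(0,4)$ as the frequency variable. Define the *profile* $R$ of a rule, and a probability measure $\mu$ on $[0,4]$, by
$$
R(x)=\frac{x\operatorname{Im}L(e^{i\omega})}{\sin\omega},\qquad
d\mu=\frac{\sin\omega}{\pi x}\,dx=\frac1{2\pi}\sqrt{\frac{4-x}x}\,dx .
$$
Informally, $R(x)$ measures how much the fee moves in phase with a cost oscillation. Inside the disc we write $\zeta=2-z-1/z$. This maps $0<|z|<1$ onto $\mathbb C\setminus[0,4]$, maps the upper half-disc onto the upper half-plane, and equals $x$ on the circle.

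**Lemma 2 (Metrics from the profile).** *Every rule satisfies*

$$
X=\int\frac{(1-R)^2}x\,d\mu,\quad Y=\int xR^2\,d\mu,\quad \int R\,d\mu=0,\quad L(z)=\int\frac{R\,d\mu}{x-\zeta}.\tag{4}
$$

*Conversely, if $(1-R)/x$ is Lipschitz on $[0,4]$ and $\int R\,d\mu=0$, then $R$ is the profile of a rule. That rule has finite memory if $R$ is a polynomial.*

Tracking requires $R\approx1$ at low frequencies. The condition $\int R\,d\mu=0$ then forces $R<0$ elsewhere, and there the fee can amplify price oscillations. The design problem is where to put this negative part.

We use (4) to define $X$, $Y$ and $J$ for any measurable $R$. For $x_0\in(0,4)$, let $\mathcal K_G(x_0)$ be the convex set of functions $R$ with $X<\infty$ and

$$
(x_0-x)R(x)\ge0,\qquad \int R\,d\mu=0,\qquad T(R,x_0):=\int\frac{R\,d\mu}{x_0-x}\le\frac1G.\tag{5}
$$

**Lemma 3 (Profiles with one sign change).**

1. *A rule whose profile lies in $\mathcal K_G(x_0)$ has margin $G$.*
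2. *If $R\in\mathcal K_G(x_0)$ and $R/(x_0-x)$ is Lipschitz, then the metrics of $R$ are limits of metrics of finite-memory rules with strict margin $G$.*
3. *The LQR has profile $R=\rho(1-x/k)/(\rho+x^2)$, and $T(R,k)=1/(1-m)$.*

Both lemmas are proved in Appendix A.

### 4.3 The Optimal Rule with a Given Margin

Write $y_\pm=\max(\pm y,0)$.

**Theorem 4 (Optimal rule with margin $G$).** *Let $\rho,G>0$, and let $m$ be the memory of the LQR for $\rho$. If $G\le1-m$, the LQR minimizes $J$ among rules with margin $G$. If $G>1-m$, the minimizer has profile*

$$
R_*(x)=\frac{\rho x_0}{\alpha\beta}\cdot\frac{\big[(x-\alpha)(x-\beta)\big]_+}{(x_0-x)(\rho+x^2)},\tag{6}
$$

*where $0<\alpha<x_0<\beta<4$ is the unique triple satisfying*

$$
\int R_*\,d\mu=0,\qquad \int\frac{R_*\,d\mu}{x_0-x}=\frac1G,\qquad \int\frac{R_*\,d\mu}{(x_0-x)^2}=0.\tag{7}
$$

*In both cases the minimizer is unique and its profile lies in some $\mathcal K_G(x_0)$. Its metrics are limits of those of finite-memory rules with strict margin $G$.*

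*Proof idea.* Minimizing over profiles with one sign change gives (6) and (7). To compare with all other rules, put $W=\sqrt{1+GL}$. The margin constraint becomes $\operatorname{Re}W>0$. The objective is quartic in $W$, but the terms that could spoil its convexity are analytic and integrate to zero around the circle. A first-order inequality therefore proves global optimality. See Appendix B. ∎

**A neutral band.** The LQR profile crosses zero at one frequency. When the margin binds, the optimum vanishes on the entire band $[\alpha,\beta]$. A rational transfer function cannot do this unless its profile vanishes everywhere. Hence no linear controller with finitely many state variables attains the optimum, although such controllers come arbitrarily close.

### 4.4 The Tracking–Smoothness Frontier

Let $\theta_*\approx0.9331$ be the unique solution in $(0,1)$ of
$$(7+5\theta^2)\big(\theta-(1-\theta^2)\operatorname{artanh}\theta\big)=10\,\theta^3,$$
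and set
$$
c_*=\pi\Big(\frac{32}{45\pi^2}\Big)^{5/2}\frac{7+5\theta_*^2}{\theta_*^3\sqrt{1-\theta_*^2}}\approx0.170 .
$$

**Theorem 5 (Sharp frontier with margin $G$).** *Every rule with margin $G$ satisfies*

$$
Y\,\big(X+\tfrac12\big)^{5/2}\ge c_*\sqrt G.\tag{8}
$$

*For fixed $G>0$ and $\bar X\to\infty$, there are finite-memory rules with strict margin $G$, $X\le\bar X$ and $Y\le(c_*+o(1))\sqrt G\,\bar X^{-5/2}$.*

*Proof idea.* Theorem 4 reduces the claim to profiles with one sign change. Tracking requires positive mass $\sigma\gtrsim1/X$, and the negative mass is the same. The margin pushes the negative mass to frequencies $\omega\gtrsim\sqrt{G\sigma}$, where it costs $Y\gtrsim\sigma^2\sqrt{G\sigma}$. Appendix C solves both extremal problems exactly. ∎

### 4.5 Markets with Different Rules

Rules that are stable separately need not be stable together. Call a rule *passive* if $\operatorname{Im}\big(z(1+L(z))\big)\ge0$ on the upper half of the unit circle.

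**Theorem 6 (Frontier in a shared market).**

1. *For each $G\in(0,1]$ there is $c_G>0$ such that every $G$-compatible rule has $Y\ge c_GX^{-7/3}$.*
2. *Every P rule is passive. A market of finitely many passive rules is stable if $0<g<1$, and weakly stable if $g\le1$. In particular, passive rules are $1$-compatible.*
3. *There is an absolute constant $C$ such that, for each $\bar X\ge1$, some passive rule has $X\le\bar X$ and $Y\le C\bar X^{-7/3}$.*

*Proof idea.* A slow P neighbor can create a weakly damped resonance at any low frequency. Roughly, a rule tolerates all these resonances only if $R(x)\gtrsim-x$. Negative mass $\sigma\asymp1/X$ must then extend to frequency $\sigma^{1/3}$, and it costs $\sigma^{7/3}$. Appendix D proves this through a bound on the phase of $1+GL/2$. ∎

## 5 Evaluation

Table 1 collects the growth rates. The first and last rows are from [1].

*Table 1. Least tracking error as $Y\to0$.*

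| Class of rules | Order of $X$ |
|---|---|
| All rules | $Y^{-1/3}$ |
| Margin $G$, for fixed $G>0$ | $Y^{-2/5}$ |
| $G$-compatible, for fixed $0<G\le1$ | $Y^{-3/7}$ |
| P rules | $Y^{-1/2}$ |

Table 2 evaluates our formulas at the two smoother LQR settings of [1]. With ten-block intervals and the Pectra parameters [2],
$$d=10\cdot6\cdot131072/5007716\approx1.57.$$
The critical elasticity is $(1-m)/d$.

*Table 2. Formula values, not historical outcomes. The last three columns give $X$ at the LQR's fee movement.*

| $\rho$ | Threshold $1-m$ | Critical elasticity | LQR | Any rule with margin 1 | P |
|---|---|---|---|---|---|
| $10^{-6}$ | 0.044 | 0.028 | 33.6 | $\ge46$ | 150 |
| $10^{-10}$ | 0.0045 | 0.0028 | 335 | $\ge745$ | 4729 |

At $\rho=10^{-6}$, common adoption of the LQR is unstable if a 1% rise in the L1 price, fully passed on, lowers volume by 0.03%. At $\rho=10^{-10}$, matching the margin of P at the same fee movement more than doubles the least tracking error.

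## 6 Discussion

**Design guidance.** Within the leaky family, memory and margin sum to one, so the largest plausible loop gain caps the usable memory. Outside that family, one can smooth further by shaping the profile. Passivity offers a test that each L2 can apply to its own rule without knowing the settings of the others.

**When the loop matters.** We have not estimated $g$. It is small when the data price is a small part of the fee, and the model does not apply while that price sits at a floor. In the sample of [1], blobs account for only 1.4% of modeled posting costs. Our results concern a market in which data space is scarce.

**Limitations and open problems.** The analysis is local. It assumes costs proportional to volume and immediate cost reporting. The metrics are those of the exogenous benchmark, with the market entering only as a constraint. The lower bounds use the whole range of gains $(0,G]$. They do not cover a rule tuned to one known gain, or nonlinear and adaptive rules. Theorem 6 determines an order of growth, and its best constant remains open.

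## 7 Conclusion

We coupled L2 vaults to the L1 price update and optimized linear fee rules subject to stability of the linearized market. Any positive margin removes the cube-root law of the exogenous benchmark. Part of the advantage over proportional feedback survives: the exponent is $2/5$ under common adoption, and $3/7$ alongside arbitrary proportional rules at total gain up to a fixed $G\le1$.

## A Proofs of Lemmas 2 and 3

Let $\oint$ denote the average over the unit circle, and put $\langle f_1,f_2\rangle=\oint\operatorname{Re}(\bar f_1f_2)$. Let $\mathcal H$ be the space of series $\sum_{j\ge1}f_jz^j$ with real, square-summable coefficients. These coefficients are the sine coefficients of $\operatorname{Im}f(e^{i\omega})$. We have
$$\frac{\sin\omega}{x-\zeta}=\sum_{j\ge1}z^j\sin j\omega,\qquad dx=2\sin\omega\,d\omega.$$
Hence functions in $\mathcal H$ satisfy

$$
f(z)=\frac1\pi\int_0^4\frac{\operatorname{Im}f}{x-\zeta}\,dx,\qquad f'(0)=\frac1\pi\int_0^4\operatorname{Im}f\,dx,\tag{9}
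$$

$$
\langle f_1,f_2\rangle=\frac2\pi\int_0^\pi\operatorname{Im}f_1\operatorname{Im}f_2\,d\omega.\tag{10}
$$

Formula (9) also holds for $z/(1-z)$. Its imaginary part is $\sin\omega/x=\frac12\cot(\omega/2)$, whose sine coefficients all equal $1$.

We use one more fact. If $\nu$ is a nonzero finite positive measure on $[0,4]$, then

$$
\int\frac{d\nu(x)}{x-\zeta}\ne0\qquad\text{for }\zeta\notin[0,4].\tag{11}
$$

Indeed, the imaginary part is nonzero for nonreal $\zeta$, and the integrand has one sign for real $\zeta$.

**Proof of Lemma 2.** Applying (9) to $L=z/(1-z)-E$ gives the last two identities in (4). On the circle, $xL=-(1-z)H\in\mathcal H$. Thus $X=\langle E,E\rangle$ and $Y=\langle xL,xL\rangle$. Also
$$\operatorname{Im}E=\frac{(1-R)\sin\omega}{x},\qquad \operatorname{Im}(xL)=R\sin\omega.$$
Now (10) gives the first two identities.

For the converse, $(1-R)\sin\omega/x$ is an odd, periodic, Lipschitz function of $\omega$. Its sine coefficients $e_j$ satisfy $\sum j^2e_j^2<\infty$, so they are absolutely summable. Moreover, $e_1=\int(1-R)\,d\mu=1$. If $R$ is a polynomial, this function is a trigonometric polynomial. ∎

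**Proof of Lemma 3.** *Part 1.* Put $S=R/(x_0-x)\ge0$ and $T=\int S\,d\mu$. By (4),

$$
\frac1g+L=\Big(\frac1g-T\Big)+(x_0-\zeta)\int\frac{S\,d\mu}{x-\zeta}=(x_0-\zeta)\int\frac{d\nu}{x-\zeta},\tag{12}
$$

where $\nu=S\mu+(1/g-T)\delta_{x_0}$. This measure is positive for $g\le G$, so (11) applies.

Let $\zeta=x_0+i\eta$ with $\eta\downarrow0$ in (12). Dominated convergence shows that $L=-T$ at the point of the circle where $x=x_0$.

*Part 2.* First consider a rule for which $S>0$ on $[0,4]$ and $T<1/G$. Its margin is strict, for the following reasons.

- For $0<\omega<\pi$, $L$ is real only at $x_0$, and there $L=-T>-1/g$.
- Letting $\zeta\downarrow4$ in (12) gives $1/g+L(-1)\ge1/g-T>0$.
- At the remaining point, $\chi(1)=g\ne0$.

Now let $R$ be as in the statement. Finiteness of $X$ forces $R(0)=x_0S(0)=1$. There is a member of $\mathcal K_G(x_0)$ with Lipschitz $S$ and $T<1/G$: take a narrow tent of height $1$ at $0$ and subtract a small tent at $4$. Mixing $R$ with an arbitrarily small share of it, we may assume $T<1/G$.

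Choose polynomials $S_n$, positive on $[0,4]$, that converge uniformly to $S$ with bounded Lipschitz constants. Bernstein polynomials plus $1/n$ will do. Put
$$
x_n=\frac{\int xS_n\,d\mu}{\int S_n\,d\mu},\qquad R_n=\frac{(x_n-x)S_n}{x_nS_n(0)}.
$$
Then $x_n\to x_0$, $R_n(0)=1$, $\int R_n\,d\mu=0$ and $T(R_n,x_n)\to T$. For large $n$, $R_n$ is therefore the profile of a finite-memory rule with strict margin $G$. The functions $(1-R_n)/x$ are uniformly bounded, so the metrics converge.

*Part 3.* The relation $k(1+m)=(1-m)^2$ gives $|\Delta|^2=k^2+mx^2$ on the circle. The definition of the profile can be written $R=\operatorname{Re}(e^{i\omega/2}H)/\cos(\omega/2)$. Since
$$\operatorname{Re}(e^{3i\omega/2}\bar\Delta)=(k-x)\cos(\omega/2),$$
we get $R=k(k-x)/(k^2+mx^2)$. This is the stated formula because $k^2=\rho m$.

At $g=1-m$, Proposition 1 gives a zero of $\chi$ on the circle, and it is not $\pm1$ because $\Pi(\pm1)\neq0$. There $L=-1/g$ is real, so $R=0$ and $x=k$. Since $L=-T$ at that point, $T=1/(1-m)$. ∎

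## B Proof of Theorem 4

The LQR profile minimizes pointwise the integrand of $J+(2\rho/k)\int R\,d\mu$. It is therefore the unique minimizer of $J$ subject to $\int R\,d\mu=0$. Together with Lemma 3, this settles the case $G\le1-m$. Assume from now on that $G>1-m$.

### B.1 A Solution of (7) Exists

**A minimizing pair.** We minimize $J$ over pairs $(R,x_0)$ with $R\in\mathcal K_G(x_0)$. Each of these sets contains a function with $T<1/(2G)$. Take $R=1$ on a short interval at $0$, a small negative constant on a fixed interval at $4$, and $R=0$ elsewhere.

Along a subsequence of a minimizing sequence, $x_n\to x_0\in[0,4]$ and $1-R_n\to1-R$ weakly in $L^2(d\mu/x)$. The convergence is then also weak in $L^2(\mu)$. The first two conditions of (5) pass to the limit. So does the third: restrict its nonnegative integrand to $|x-x_0|\ge\delta$, pass to the limit, and let $\delta\downarrow0$.

If $x_0\in\{0,4\}$, then $R$ has one sign and mean zero. This gives $R=0$ and $X=\infty$, which is impossible. Since $J$ is weakly lower semicontinuous, $(R,x_0)$ is a minimizing pair.

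**Its form.** Take any minimizing pair and fix its $x_0$. Let $v(s,t)$ be the infimum of $J$ under the sign condition in (5), with $\int R\,d\mu=s$ and $T\le t$. This function is convex and nonincreasing in $t$. It is finite near $(0,1/G)$, as one sees by varying the negative constant in the example above. It therefore has a subgradient $(-2a,-2b)$ at that point, with $b\ge0$.

Consequently $b(T-1/G)=0$, and $R$ minimizes
$$
\int\Big[\frac{\rho(1-R)^2}x+xR^2+2aR+\frac{2bR}{x_0-x}\Big]d\mu
$$
under the sign condition alone. We may modify $R$ on any compact set avoiding $0$ and $x_0$, so it minimizes the integrand almost everywhere:

$$
R=\frac{q_+}{(x_0-x)(\rho+x^2)},\qquad q(x)=(\rho-ax)(x_0-x)-bx.\tag{13}
$$

Suppose $b=0$. Finiteness of $T$ then forces $\rho=ax_0$, so $R=\rho(1-x/x_0)/(\rho+x^2)$. The zero-mean condition determines $x_0$, so this is the LQR profile. Lemma 3 gives $T=1/(1-m)>1/G$, a contradiction. Thus $b>0$, and $T=1/G$ at every minimizing pair.

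Now $q(0)>0>q(x_0)$. Since $R$ has mean zero, $q$ is also positive somewhere in $(x_0,4)$. Hence
$$q=a(x-\alpha)(x-\beta),\qquad 0<\alpha<x_0<\beta<4,\qquad a\alpha\beta=\rho x_0.$$
This gives (6) and the first two equations of (7).

If the third equation failed, we could keep $R$ and move $x_0$ slightly within $(\alpha,\beta)$ so as to decrease $T$. That would give a minimizing pair with $T<1/G$, which we have excluded.

### B.2 Every Solution of (7) Is Globally Optimal

Take any ordered triple solving (7). Set
$$a=\frac{\rho x_0}{\alpha\beta},\qquad q=a(x-\alpha)(x-\beta),\qquad b=-\frac{q(x_0)}{x_0}.$$
Then (13) holds for $R_*$. The function $R_*$ is Lipschitz, is analytic near $0$, and has $R_*(0)=1$. By Lemmas 2 and 3 it is the profile of a rule with margin $G$, and the approximation claim holds. Denote the functions of this rule by $E_*$ and $L_*$.

**Square roots.** Let $L$ belong to any rule with margin $G$. Using principal roots, put
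$$
W=\sqrt{1+GL},\qquad W_*=\sqrt{1+GL_*},\qquad Z=W-W_*,\qquad U=2W_*Z .
$$
Both roots have positive real part in the disc, and $W^2-W_*^2=U+Z^2$. They are bounded away from the point $z=1$. Near that point, both equal $\sqrt{G/(1-z)}\,(1+O(|1-z|))$.

It follows that $U$ and $Z^2/(1-z)$ are bounded analytic functions with real coefficients. At the origin, $U=O(z^2)$ and $Z^2=O(z^4)$. Boundary values below are taken almost everywhere.

Let $A=1+Gz/(1-z)$, so that $W^2-A=-GE$. Then
$$
G^2J=\oint\big(\rho|W^2-A|^2+x^2|W^2-1|^2\big).
$$
Let $J_*$ be the cost of the candidate, and put $\Gamma=(\rho+x^2)W_*^2-\rho A-x^2$. Expanding the squares gives

$$
G^2(J-J_*)=\oint(\rho+x^2)|W^2-W_*^2|^2+2\langle\Gamma,Z^2\rangle+2\langle\Gamma,U\rangle.\tag{14}
$$

**The first two terms.** On the circle, $\bar A=1-G/(1-z)$ and $x^2=(1-z)^4/z^2$. Hence $(\rho\bar A+x^2)Z^2$ is the boundary value of a bounded analytic function that vanishes at $0$. Its average is zero, so
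$$\langle\Gamma,Z^2\rangle=\oint(\rho+x^2)\operatorname{Re}\big(\overline{W_*}^{\,2}Z^2\big).$$
Direct expansion gives the pointwise identity
$$
|W^2-W_*^2|^2+2\operatorname{Re}\big(\overline{W_*}^{\,2}Z^2\big)=\big(|W|^2-|W_*|^2\big)^2+2|W_*Z|^2 .
$$
The first two terms of (14) therefore sum to at least $\frac\rho2\oint|U|^2$.

**The candidate on the band.** Insert the expansion
$$
\frac1{x-\zeta}=\frac1{x-x_0}+\frac{\zeta-x_0}{(x-x_0)^2}+\frac{(\zeta-x_0)^2}{(x-x_0)^2(x-\zeta)}
$$
into (4), and use (7). This gives
$$
1+GL_*=-(\zeta-x_0)^2N(\zeta)^2,\qquad N(\zeta)^2=G\int\frac{R_*\,d\mu}{(x-x_0)^2(\zeta-x)}.
$$
The last integral is analytic near $(\alpha,\beta)$ and positive on that interval. Choose $N$ analytic nearby and positive on it.

Just above the interval, $W_*=\pm i(x_0-\zeta)N(\zeta)$, with a single sign throughout. Positivity of $\operatorname{Re}W_*$ at $\zeta=x_0+i\eta$ selects the plus sign. Since $U=2W_*W-2W_*^2$, we obtain

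$$
\operatorname{Im}U=2(x_0-x)N(x)\operatorname{Re}W\qquad\text{for }\alpha<x<\beta.\tag{15}
$$

**The last term.** We have $\langle\Gamma,U\rangle=-\rho G\langle E_*,U\rangle+G\langle xL_*,xU\rangle$. All four functions belong to $\mathcal H$. By (10) and (13),
$$
\begin{aligned}
\langle\Gamma,U\rangle&=\frac G\pi\int_0^4\frac{(\rho+x^2)R_*-\rho}{x}\operatorname{Im}U\,dx\\
&=\frac G\pi\int_0^4\Big[-a+\frac b{x-x_0}+\frac{q_-(x)}{x(x_0-x)}\Big]\operatorname{Im}U\,dx .
\end{aligned}
$$
We treat the three summands in turn.

- The first contributes zero, by (9) and $U'(0)=0$.
- The second also contributes zero. By (15), $\operatorname{Im}U/(x-x_0)$ is bounded, so we may let $\zeta=x_0+i\eta\to x_0$ in (9). The left side tends to zero because $W_*\to0$ and $Z$ is bounded.
- The third is supported on the band. Its contribution is nonnegative by (15) and $\operatorname{Re}W\ge0$.

Thus $G^2(J-J_*)\ge\frac\rho2\oint|U|^2$, which is positive unless $W=W_*$. The candidate is the unique minimizer. Its profile determines the triple, so the triple is unique too. ∎

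## C Proof of Theorem 5

### C.1 Two Extremal Problems

**Low frequencies.** If $f\ge0$ on $(0,\infty)$ and $\frac2\pi\int f\,dt=\sigma>0$, then

$$
\frac2\pi\int_0^\infty\frac{(1-f)^2}{t^2}\,dt\ge\frac{32}{9\pi^2\sigma}.\tag{16}
$$

To see this, put $\Omega=3\pi\sigma/4$. The function $(1-t^2/\Omega^2)_+$ has the required mass and gives equality. It also minimizes $(1-f)^2/t^2+2f/\Omega^2$ pointwise over $f\ge0$.

**High frequencies.** For a probability density $\varphi$ on $(1,\infty)$, put
$$
Q=\int t^2\varphi^2\,dt,\qquad M=\int\frac{t^2}{t^2-1}\,\varphi\,dt>1 .
$$
We claim that

$$
\min_\varphi Q\sqrt M=\frac{2(7+5\theta_*^2)}{5^{5/2}\,\theta_*^3\sqrt{1-\theta_*^2}}.\tag{17}
$$

For $0<\theta<1$ and $s=\theta^2$, define
$$
I(s)=\sum_{j\ge0}\frac{2s^j}{(2j+1)(2j+3)}=\frac{\theta-(1-s)\operatorname{artanh}\theta}{\theta^3},
$$
$$
\varphi_\theta(t)=\frac1{\theta^3I\,t^2}\Big(1-(1-s)\frac{t^2}{t^2-1}\Big)_+\qquad(t>1).
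$$
This function is supported on $t\ge1/\theta$. Substituting $t=v/\theta$ and expanding in powers of $s$ shows that it is a probability density, with
$$
M=\frac{(sI)'}I=\frac{2-(1+s)I}{2(1-s)I},\qquad Q=\frac{1-(1-s)M}{\theta^3I}.
$$
Since $I$ has positive coefficients, $M=1+sI'/I$ is strictly increasing. Its range is $(1,\infty)$.

The density $\varphi_\theta$ minimizes
$$t^2\varphi^2-\frac{2\varphi}{\theta^3I}\Big(1-(1-s)\frac{t^2}{t^2-1}\Big)$$
pointwise over $\varphi\ge0$. It therefore minimizes $Q$ among densities with the same $M$, and it suffices to optimize over $\theta$.

Differentiating under the integral sign gives $dQ=-2(1-s)(\theta^3I)^{-1}dM$. Hence the derivative of $Q\sqrt M$ has the sign of
$$1-5(1-s)M=\frac{(7+5s)I-10}{2I}.$$
The function $(7+5s)I$ increases from $14/3$ to $12$. So $\theta_*$ is well defined and is the minimizer. At that point $M=1/(5(1-s))$ and $Q=2(7+5s)/(25\theta_*^3)$, which proves (17).

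### C.2 The Lower Bound

Let $R\in\mathcal K_G(x_0)$. Put $\sigma=\int R_+\,d\mu=\int R_-\,d\mu>0$, $x=t^2$ and $x_0=t_0^2$. Then $d\mu=\frac2\pi n(t)\,dt$, where $n(t)=\sqrt{(1-t^2/4)_+}$. Set $f_\pm=nR_\pm$, extended by zero for $t>2$.

By convexity,
$$(1-f_+)^2\le n(1-R_+)^2+1-n\le n(1-R)^2+1-n.$$
Also $\frac2\pi\int_0^\infty(1-n)t^{-2}\,dt=\frac12$. Thus (16) gives
$$
X+\tfrac12\ge\frac{32}{9\pi^2\sigma}.
$$

Next, $\varphi(t)=\frac{2t_0}{\pi\sigma}f_-(t_0t)$ is a probability density on $(1,\infty)$. It satisfies
$$
\frac1G\ge T\ge\frac\sigma{x_0}+\int\frac{R_-\,d\mu}{x-x_0}=\frac{\sigma M}{x_0},\qquad
Y\ge\frac2\pi\int t^2f_-^2\,dt=\frac\pi2\sigma^2t_0Q .
$$
Hence $Y\ge\frac\pi2\sqrt G\,\sigma^{5/2}Q\sqrt M$. Together with (17) and the bound on $X$, this proves (8) for $R$.

Now suppose that some rule with margin $G$ lies strictly below the convex curve $Y=c_*\sqrt G(X+\frac12)^{-5/2}$. Let $-\rho$ be the slope of the curve at that rule's $X$. The rule then has a smaller value of $\rho X+Y$ than every point on or above the curve. But the minimizer in Theorem 4 has its profile in some $\mathcal K_G(x_0)$, so it is such a point. This is a contradiction.

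### C.3 Sharpness

Fix $\delta>0$. Let $\varphi=\varphi_{\theta_*}$, extended by zero to $[0,1]$, and let $Q,M$ be its values. For small $\Omega$, put
$$
\sigma=\int(1-x/\Omega^2)_+\,d\mu\sim\frac{4\Omega}{3\pi},\qquad x_0=t_0^2=(1+\delta)G\sigma M,
$$
$$
R(x)=(1-x/\Omega^2)_+-\lambda\,\varphi(\sqrt x/t_0).
$$
Choose $\lambda$ so that $\int R\,d\mu=0$. As $\Omega\to0$, both $t_0$ and $\Omega/t_0$ tend to zero. Rescaling each part and using dominated convergence gives $\lambda\sim\pi\sigma/(2t_0)\to0$ and
$$
T(R,x_0)\to\frac1{(1+\delta)G},\qquad X\sim\frac{32}{9\pi^2\sigma},\qquad Y\sim\frac\pi2\sigma^2t_0Q.
$$
Here the negative part changes $X$ by $O(1/t_0)$, and the positive part contributes $O(\Omega^3)$ to $Y$. Both are negligible.

Thus $R\in\mathcal K_G(x_0)$ for small $\Omega$, and $YX^{5/2}\to c_*\sqrt{(1+\delta)G}$. The function $R$ is Lipschitz and vanishes near $x_0$, so Lemma 3(2) applies. Choose $\Omega$ so that $X\sim\bar X/(1+\delta)$. Letting $\bar X\to\infty$ and then $\delta\to0$ completes the proof. ∎

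## D Proof of Theorem 6

The P rule with gain $\kappa$ satisfies

$$
\frac z{L_\kappa(z)}=1-z-\frac\zeta\kappa.\tag{18}
$$

### D.1 The Lower Bound

Let $L$ belong to a $G$-compatible rule, and put $\gamma=G/2$ and $D=1+\gamma L$. Taking $g_1=0$ shows that $D$ omits $(-\infty,0]$ in the disc. Thus $\log D$ has bounded imaginary part and belongs to $\mathcal H$. Let $\phi\in[-\pi,\pi]$ be the radial boundary value of $\arg D$ on the upper half-circle. Since $\log D=O(z^2)$, formula (9) gives
$$
\sigma:=\frac1\pi\int_0^4\phi_+\,dx=\frac1\pi\int_0^4\phi_-\,dx .
$$

**Tracking forces $\sigma$ to be large.** Take $r=1-1/(4X)$ and $y=(1-r)^2/r$. By Cauchy–Schwarz,
$$|E(r)|\le r\sqrt{\frac X{1-r}}=\frac r{2(1-r)},$$
so $L(r)\ge r/(2(1-r))$. On the other hand, $\phi_+/\pi\le1$ and $1/(x+y)$ is decreasing. Therefore (9) gives
$$
\log D(r)=\frac1\pi\int_0^4\frac{\phi\,dx}{x+y}\le\int_0^\sigma\frac{dx}{x+y}=\log\Big(1+\frac\sigma y\Big).
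$$
Combining the two estimates,

$$
\sigma\ge\gamma yL(r)\ge\frac\gamma{8X}.\tag{19}
$$

**Neighbors limit the negative phase.** Fix $\omega\in(0,\pi)$ at which the radial limit exists, and put
$$\psi=\frac{2\omega\,(1+|L(e^{i\omega})|)}{\gamma}\ge\omega.$$
We claim that $\phi_-\le8\psi$. This is immediate if $\omega+\psi>\pi/4$, so assume $\omega+\psi\le\pi/4$.

By (18), the equation $L_\kappa(z)=-e^{-i\psi}/\xi$ reads
$$
\frac\zeta\kappa-\xi ze^{i\psi}=1-z .
$$
This is a pair of real linear equations in $(1/\kappa,\xi)$. At $z=e^{i\omega}$ the system is nonsingular, and its solution satisfies
$$
0<\xi=\frac{\sin\omega}{\sin(\omega+\psi)}<\frac{2\omega}\psi,\qquad
\frac x\kappa=\frac x2+\sin\omega\cot(\omega+\psi)>x .
$$
By continuity, at all nearby points $z$ of the open disc it has a solution with $0<\kappa<1$ and $0<\xi(1+|L(z)|)<\gamma$.

Suppose that $\arg D(z)<-\psi$ at such a point. The segment from $1$ to $D(z)$ then contains a point
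$$1+g_0L(z)=ve^{-i\psi},\qquad 0<g_0<\gamma,\quad 0<v\le1+|L(z)|.$$
With $g_1=v\xi<\gamma$, we get $1+g_0L(z)+g_1L_\kappa(z)=0$. This contradicts compatibility and proves the claim.

**Smoothness forces $\sigma$ to be small.** Besides the claim, we have the elementary bound $|\phi|\le\pi|L|$. Also $dx\le2\omega\,d\omega$, and $Y=\oint x^2|L|^2$ gives $\int_0^\pi\omega^4|L|^2\,d\omega=O(Y)$.

For $0<B\le1$, use the claim on $\omega\le B$ and the elementary bound on $\omega>B$. By Cauchy–Schwarz, with constants depending only on $G$,
$$
\sigma\lesssim\int_0^B\omega^2(1+|L|)\,d\omega+\int_B^\pi\omega|L|\,d\omega\lesssim B^3+\sqrt{Y/B}.
$$
If $Y\ge1$, there is nothing to prove, because $X\ge1$. Otherwise take $B=Y^{1/7}$, which is positive since $H(1)=1$. Then $\sigma\lesssim Y^{3/7}$, and (19) gives $Y\ge c_GX^{-7/3}$.

### D.2 Passive Rules

On the circle, $t=1-x/\kappa$ is real. By (18), $z(1+L_\kappa)=tz/(t-z)$. Its imaginary part is $t^2\sin\omega/|t-z|^2\ge0$, so P rules are passive.

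For a market of passive rules with $g\le1$, write
$$
\Phi=z\Big(1+\sum_ig_iL_i\Big)=(1-g)z+\sum_ig_i\,z(1+L_i).
$$
Formula (9) applies to $z$ and to $z(1+L_i)=z/(1-z)-zE_i$. It represents each of them as $\int d\nu/(x-\zeta)$ for a probability measure $\nu$ on $[0,4]$. The same is then true of $\Phi$. By (11), $\Phi\ne0$ for $0<|z|<1$. Since $\chi(0)=1$, the market is weakly stable.

If $0<g<1$, then $\operatorname{Im}\Phi\ge(1-g)\sin\omega>0$ for $0<\omega<\pi$. Each $z(1+L_i)$ is negative on $(-1,0)$, so $\Phi(-1)\le-(1-g)<0$. Finally $\chi(1)=g\neq0$. The market is therefore stable.

### D.3 The Construction

Write $f_B(x)=(1-x/B^2)_+$. For small $\Omega$, let $B=(10\Omega)^{1/3}$ and
$$
\tilde R=f_\Omega-a\,xf_B+b\,x .
$$
Choose $a,b$ so that $\int\tilde R\,d\mu=\int x\tilde R\,d\mu=0$. We have $\int x\,d\mu=1$, $\int x^2\,d\mu=2$, and, as $B\to0$,
$$\int x^jf_B\,d\mu\sim\frac{4B^{2j+1}}{\pi(2j+1)(2j+3)}.$$
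Solving the two equations gives
$$
a=\frac{\int(2-x)f_\Omega\,d\mu}{\int(2-x)xf_B\,d\mu}\to\frac12,\qquad b=O(B^5).
$$
Thus $\tilde R\ge-x$ for small $\Omega$. By Lemma 2, $\tilde R$ is the profile of a rule $(\tilde e_j)$, whose metrics are
$$
\tilde X=O(1/\Omega),\qquad \tilde Y=O(\Omega^3+B^7+b^2)=O(\Omega^{7/3}).
$$

The two vanishing moments and (4) give $\tilde L=O(z^3)$, that is, $\tilde e_2=1$. Hence $e_j=\tilde e_{j+1}$ is also a rule. It has $L=\tilde L/z$, $X=\tilde X-1$ and $Y=\tilde Y$. It is passive because
$$
\operatorname{Im}\big(z(1+L)\big)=(1+\tilde R/x)\sin\omega\ge0 .
$$

For large $\bar X$, take $\Omega$ to be a suitable constant divided by $\bar X$. For the remaining bounded range of $\bar X$, use the P rule with $\kappa=1$, which has $(X,Y)=(1,2)$, and enlarge $C$. ∎
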